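\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}

\begin{document}

\title{Acceptance-tuned Metropolis with a constant gain\\ selects the narrowest modes at low temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Random Walk Metropolis sampler on $\R^d$ whose Normal proposal scale is multiplied by $e^{\gamma(\xi-p)}$ after every step. Here $\xi$ indicates acceptance, $p\in(0,1)$ is fixed, and the gain $\gamma$ stays constant during the run. We find, to logarithmic accuracy, the weights that its invariant distributions give to the modes of a target at temperature $T\to0$. The potential is assumed to be semiconcave and quadratically confining, with finitely many nondegenerate lowest wells whose depths agree up to $O(T)$. For fixed $\gamma$, the well with Hessian $H_i$ receives mass $T^{c_i+o(1)}$, where
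\[
c_i=\frac{1}{4\gamma(1-p)}\log\frac{\max_j\det H_j}{\det H_i}.
\]
On a mixture $\sum_i w_iN(m_i,T\Sigma_i)$, all the mass therefore goes to the components of smallest determinant, whatever the weights $w_i$. For mixtures with proportional covariances we also find the exponent when $\gamma=T^{a+o(1)}$, $0\le a<1$. These smaller gains make the imbalance stronger, and in dimension $d\ge3$ the exponent changes form at $a=1/2$.
\end{abstract}

\noindent\textbf{Keywords and phrases}: Adaptive MCMC, constant gain, invariant distribution, metastability, Normal mixtures.\\
\textbf{AMS Subject classification}: 60J22, 65C05, 65C40, 60F10.

\section{Introduction}

The Random Walk Metropolis sampler needs a proposal scale, and the usual advice is to choose it so that a prescribed fraction $p$ of the proposals is accepted \cite{RGG}. Adaptive MCMC \cite{HST,AR} makes such choices during the run. The simplest rule enlarges the scale after an acceptance and shrinks it after a rejection.

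Convergence theory for this rule concerns mainly gains that decrease to zero along the run. Roberts and Rosenthal \cite{RR} give general sufficient conditions. Vihola \cite{V} proves a strong law for unconstrained scale adaptation on regular targets with compact support or super-exponential tails. Andrieu, Tadi\'c and Vihola \cite{ATV} prove recurrence of the joint process under drift conditions, and their method also allows a constant gain.

With a constant gain, the state and the scale form a homogeneous Markov chain, and one can ask what distribution it samples. Basak and Biswas approached this question through a diffusion limit of such chains \cite{BB1}. In \cite{BB2} they state that, for a standard Normal target, the state marginal of the limit is again standard Normal, and they ask about other targets. We take their question as our starting point but do not use their theorem. (Its proof changes the sign of the driving Brownian motion in an equation whose coefficients depend on that Brownian motion, a step we could not justify.)

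It is known that adaptation which never fades can cause bias. The closest earlier result is an example in \cite{RR}: on a small finite space, an acceptance-driven walk of bounded range spends most of its time in an improbable state. See also the two-state example in \cite{AM} and the simulations in \cite{MAR}. For Langevin dynamics, a state-dependent speed multiplies the target by the reciprocal of that speed \cite{LLLH}. We know of no published determination of the mode weights produced by the standard algorithm, with Normal proposals, on a smooth multimodal target.

This paper determines them to logarithmic accuracy when the modes have width of order $\sqrt T$ and $T\to0$, under conditions (H1) and (H2) below. We work with the discrete chain, because the decisive event is invisible to a process with continuous paths. The chain leaves a mode through a rare run of acceptances, which inflates the scale until a single proposal reaches another mode. For fixed gain this run has length of order $\log(1/T)$, and nearly every acceptance in it has probability proportional to the volume of the mode. The volume thus enters the escape rate to a power that tends to infinity. The true weights do not affect the leading exponent, and the narrowest modes take all the mass. The same scale rule is used in evolution strategies \cite{G}, and Rudolph \cite{Ru} showed that success-based control can hold those at a local optimum.

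Section \ref{definition} defines the algorithm and the targets. Section \ref{main} states Theorem \ref{mainthm} and proves it: Section \ref{tight} gives tightness and excursion estimates, Section \ref{trans} compares the escape rates of different modes, and Section \ref{identify} deduces the weights. Section \ref{conclusion} lists what remains open.

\section{Definitions}\label{definition}

Let $\psi$ be a positive density on $\R^d$, let $p\in(0,1)$ and let $\gamma>0$. The algorithm is as follows.
\begin{enumerate}
\item Choose $(X_0,\theta_0)\in\R^d\times(0,\infty)$ and put $n=0$.
\item Draw $Y\sim N(X_n,\theta_n^2I)$.
\item With probability $\min\{1,\psi(Y)/\psi(X_n)\}$ put $X_{n+1}=Y$ and $\xi_{n+1}=1$. Otherwise put $X_{n+1}=X_n$ and $\xi_{n+1}=0$.
\item Put $\theta_{n+1}=\theta_n e^{\gamma(\xi_{n+1}-p)}$.
\item Increase $n$ by one and return to Step 2.
\end{enumerate}
Thus $\log\theta$ rises by $h:=\gamma(1-p)$ after an acceptance and falls by $h':=\gamma p$ after a rejection. For each fixed $n>q^2$, the $n$th approximating chain of \cite{BB1,BB2} is this algorithm with $\gamma=n^{-1/2}$ and $p=1-qn^{-1/2}$.

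Our targets are $\psi_T\propto e^{-U_T/T}$. We assume that there are constants $M,\delta>0$, points $m_1,\dots,m_J$ with $J\ge2$, and positive definite matrices $H_1,\dots,H_J$ such that the following hold for all small $T$.
\begin{itemize}
\item[(H1)] $U_T\in C^2(\R^d)$, $\min U_T=0$, $\nabla^2U_T\le MI$ and $|\nabla U_T(x)|\le M(1+|x|)$. For $|x|\ge M$ we have $\langle\nabla U_T(x),x\rangle\ge|x|^2/M$.
\item[(H2)] The balls $D_i=\{|x-m_i|<\delta\}$ have disjoint closures. We have $\nabla^2U_T\ge I/M$ on them and $U_T\ge1/M$ outside them. There are critical points $m_i^T\to m_i$ with $U_T(m_i^T)\le MT$, and $\nabla^2U_T(x)\to H_i$ as $x\to m_i$ and $T\to0$.
\end{itemize}
There are two main examples.

\emph{Gibbs distributions.} Let $U_T=U$ be a fixed $C^2$ function with bounded Hessian, minimum $0$, nondegenerate global minimizers $m_1,\dots,m_J$, and $\liminf_{|x|\to\infty}\langle\nabla U(x),x\rangle/|x|^2>0$. Its other critical points are arbitrary.

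\emph{Normal mixtures.} Let $\psi_T=\sum_iw_iN(m_i,T\Sigma_i)$, with fixed positive weights and distinct means. The gradient of $U_T$ is a convex combination of the vectors $\Sigma_i^{-1}(x-m_i)$. Its Hessian is the same combination of the matrices $\Sigma_i^{-1}$, minus a positive semidefinite matrix. Near $m_i$ the other components change $U_T$ and its first two derivatives by $O(e^{-c/T})$. So (H1) and (H2) hold with $H_i=\Sigma_i^{-1}$.

\section{Main result}\label{main}

Put $L=\log(1/T)$. For $0\le a<1$ define
\[
\varphi_1(a)=\frac{1-a}{2},\qquad \varphi_d(a)=\max\Big\{\frac d2-(d-1)a,\ 1-a\Big\}\quad(d\ge2).
\]
The gain may depend on $T$, but it is constant during each run.

\begin{thm}\label{mainthm}
Assume (H1) and (H2). Fix $p\in(0,1)$, $a_1\in(0,1)$ and $\gamma_1<\infty$, and let $T^{a_1}\le\gamma\le\gamma_1$. For small $T$ the chain $(X_n,\theta_n)$ has an invariant distribution. For any invariant distribution $\mu$, the masses $\mu_i=\mu(X\in D_i)$ satisfy $\sum_i\mu_i\ge1-e^{-L^3/(4\gamma)}$. Moreover, the following hold as $T\to0$, uniformly in $\mu$.
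\begin{itemize}
\item[(a)] If $\gamma\ge L^{-3}$, and in particular if $\gamma$ is fixed, then
\[
\log\mu_i=-\frac{L}{4\gamma(1-p)}\Big(\log\frac{\max_j\det H_j}{\det H_i}+o(1)\Big).
\]
\item[(b)] If $\psi_T=\sum_iw_iN(m_i,Tr_i^2\Sigma)$ with $r_i>0$, and $\gamma=T^{a+o(1)}$ with $0\le a<1$, then
\[
\log\mu_i=-\frac{\varphi_d(a)\,L}{\gamma(1-p)}\Big(\log\frac{r_i}{\min_jr_j}+o(1)\Big).
\]
\end{itemize}
\end{thm}

\begin{cor}\label{cor}
In either case of Theorem \ref{mainthm}, and from every starting state, the lower and upper limits as $n\to\infty$ of $n^{-1}\#\{t<n:X_t\in D_i\}$ almost surely satisfy the same estimates as $\mu_i$.
\end{cor}

\begin{rmk}
A Gibbs distribution gives its global minimizers limiting weights proportional to $(\det H_i)^{-1/2}$ \cite{Hw}. So the adaptive chain concentrates on the least probable of them. For a mixture whose first component has strictly the smallest determinant, $\mu_1\to1$ however small $w_1$ is. The total variation error is then at least $1-w_1-o(1)$.
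\end{rmk}

\begin{rmk}
Part (b) covers every univariate Normal mixture of our form. With $r_2=2r_1$, $p=0.44$ and $\gamma=0.1$, the wider of two components has mass $T^{c+o(1)}$ with $c\approx6.19$. With $\gamma=T^a$ and $0<a<1$, its mass is smaller than every power of $T$.
\end{rmk}

The proof occupies the rest of this section. We always take $T$ small. Positive constants $c,C$ may change from line to line and do not depend on $T$, $\gamma$ or the state. Put
\[
k=L/\gamma,\qquad N=\lceil L^3/\gamma\rceil .
\]
The theorem tolerates factors $e^{o(k)}$. These include $e^{C/\gamma}$ and all powers of $N$. Note also that $N=o(1/T)$.

\emph{From now on lengths are measured in units of $\sqrt T$.} The potential becomes $V(x)=U_T(\sqrt Tx)/T$ and the scale becomes $\sigma=\theta/\sqrt T$. We write $s=\log\sigma$ and $Z_n=(X_n,s_n)$, and $P$ is the transition kernel of $Z_n$. The symbols $D_i$ and $m_i$ now denote the rescaled balls and the rescaled critical points $m_i^T$, so $|m_i-m_j|\asymp T^{-1/2}$. At a current point $x$ we write $g=|\nabla V(x)|$ and $\Delta(y)=V(y)-V(x)$. On $D_i$ the excess energy $\En(x)=V(x)-V(m_i)$ satisfies
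\[
\En(x)\asymp|x-m_i|^2\asymp g^2 .
\]
The set $Q=\{V\le N\}$ is the union of the \emph{cores} $Q_i=Q\cap D_i$, each of diameter $O(\sqrt N)$. The outer region is $\mathcal O=\{|x|\ge R_0/\sqrt T\}$, where $R_0$ is a large constant.

\subsection{Tightness and excursions}\label{tight}

\subsubsection{A drift inequality valid at every scale}

\begin{lem}\label{shell}
Fix $b\in(0,1]$. If $x\in\mathcal O$ or $V(x)\le2N$, then $\int e^{-b\Delta_+}dy\le C(1+g)^d$. If in addition $g$ exceeds a sufficiently large constant, then $\int_{\Delta>0}e^{-b\Delta}dy\le Cg^{d-2}$. For every $x\notin\mathcal O$ we have $g\le CT^{-1/2}$ and $\int e^{-b\Delta_+}dy\le CT^{-d/2}$.
\end{lem}

\begin{proof}
By (H1), $V(y)\le C(T^{-1}+|y|^2)$ everywhere, while $V(y)\asymp|y|^2$ and $|\nabla V(y)|\asymp|y|$ for $|y|\ge2M/\sqrt T$. With the gradient bound in (H1), this gives the last assertion.

Let $x\in\mathcal O$, with $R_0$ large. On each ray from the origin, $\{\Delta>0\}$ is a half-line starting at a radius $r_0\asymp g$, and $\partial_rV\ge r/M$ on it. In polar coordinates the ray contributes at most
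\[
\int_{r_0}^\infty e^{-b(r^2-r_0^2)/(2M)}r^{d-1}dr\le Cg^{d-2}.
\]
The set $\{\Delta\le0\}$ has volume at most $Cg^d$.

If $V(x)\le2N$ and $g$ is large, use the same argument in each $D_i$, with rays from $m_i$. Outside the balls $\Delta\ge V/2$, and the contribution is $O(e^{-c/T})$. If $g$ is bounded, then so is $V(x)$, and it suffices that $\int e^{-bV}\le C$.
\end{proof}

Let $\alpha(x,\sigma)$ be the acceptance probability and $Y$ the proposal. Since $\nabla^2V\le MI$,
\begin{equation}\label{acc}
1-\alpha\le\E\,\Delta(Y)_+\le C(g\sigma+\sigma^2),\qquad \alpha\le\sigma^{-d}\int e^{-\Delta_+}dy .
\end{equation}
Negative powers of the target are the classical drift functions for this sampler \cite{JH}, and their dependence on the scale is studied in \cite{V,ATV}. We need the following version.

\begin{lem}\label{drift}
For each $\beta\in(0,1)$ there are $g_0$ and $c$ such that, if $x\in Q\cup\mathcal O$ and $g\ge g_0$, then for every $\sigma>0$
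\[
\E\,e^{\beta\Delta(X_1)}\le1-c\min\{g^2\sigma^2,\ 1,\ (g/\sigma)^d\}.
\]
\end{lem}

\begin{proof}
The left side equals $1+\E f(\Delta(Y))$, where $f(u)=\min(1,e^{-u})(e^{\beta u}-1)$. The function $f$ is $1$-Lipschitz, increases on $(-\infty,0]$, and has $\sup f<1$. Also
\[
f(u)+f(-u)=-(1-e^{-\beta u})(1-e^{-(1-\beta)u})\qquad(u\ge0).
\]
Choose $A$ so that $f(u)+f(v)\le-c$ whenever $u\le-A$. We claim that
\begin{equation}\label{pair}
f(u)+f(v)\le-c\min(u^2,1)\qquad\text{if }u\le v\text{ and }u+v\le0 .
\end{equation}
Only $|u|\le A$ needs proof. If $v\le|u|/2$, the sum is at most $f(u)-f(u/2)\le-c|u|$. Otherwise it is at most $f(-v)+f(v)\le-cu^2$.

Write $Y=x+z$, and let $u\le v$ be the two numbers $\Delta(x\pm z)$. By symmetry $2\E f(\Delta(Y))=\E[f(u)+f(v)]$. The Hessian bound gives
\[
u+v\le M|z|^2,\qquad u\le-|\langle\nabla V(x),z\rangle|+M|z|^2/2 .
\]
Apply (\ref{pair}) after subtracting $M|z|^2/2$ from both numbers. This yields
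\[
\E f(\Delta(Y))\le-c\min(g^2\sigma^2,1)+C\sigma^2,
\]
which proves the lemma when $\sigma$ is below a small constant $\sigma_0$ and $g_0$ is large.

Let $\sigma_0\le\sigma\le c_0g$. If $c_0$ is small and $g_0$ is large, then $u\le-A$ with probability as close to one as we wish. Hence $\E f(\Delta(Y))\le-c$.

Finally let $\sigma\ge c_0g$. On the set $\{|z|\le g/(2M),\ \langle\nabla V(x),z\rangle\le-g^2/(4M)\}$ we have $\Delta\le-1$, and this set has probability at least $c(g/\sigma)^d$. By Lemma \ref{shell}, the positive part of $f$ contributes at most $C\sigma^{-d}g^{d-2}$. Increasing $g_0$ finishes the proof.
\end{proof}

\subsubsection{Tightness of the joint chain}

Fix $\beta\in(1/2,1)$. It will be taken close to $1$ later, and constants may depend on it. As in \cite{ATV}, we combine drift functions for the state and the scale. Put
\[
G(x,s)=\exp\{\beta V(x)+\varepsilon|s|/\gamma\},\qquad B=\{V\le K,\ |s|\le K\},\qquad \mathcal K=\{x\notin\mathcal O,\ |s|\le L\}.
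\]

\begin{lem}\label{lyap}
There are constants $\varepsilon>0$ and $K\ge M+\gamma_1+2$ such that $PG\le(1-c)G$ outside $\mathcal K$, and also on $\{x\in Q\}\setminus B$. Everywhere $PG\le CG$.
\end{lem}

\begin{proof}
The last assertion follows from $\E e^{\beta\Delta(X_1)}\le2$. Fix $\beta'\in(\beta,1)$ and let $r$ be conjugate to $\beta'/\beta$. By H\"older's inequality,
\[
PG/G\le A_1^{\beta/\beta'}A_2^{1/r},\qquad A_1=\E e^{\beta'\Delta(X_1)},\quad A_2=\E e^{r\varepsilon(|s_1|-|s|)/\gamma}.
\]
Always $A_2\le e^{r\varepsilon}$. When $|s|\ge\gamma$, the exponent in $A_2$ is $r\varepsilon\,\mathrm{sign}(s)(\xi_1-p)$. So for small $\varepsilon$ we have $A_2\le1-c\varepsilon$ whenever
\begin{equation}\label{good}
s\le-\gamma\text{ and }\alpha\ge(1+p)/2,\qquad\text{or}\qquad s\ge\gamma\text{ and }\alpha\le p/2 .
\end{equation}

First let $x\in Q\cup\mathcal O$ with $g$ large. Lemma \ref{drift} gives $A_1\le1$. By (\ref{acc}), there is $c_1$ such that (\ref{good}) holds if $\sigma\le c_1/g$ or $\sigma\ge g/c_1$. Between these values $A_1\le1-c$. Choosing $\varepsilon$ small gives $PG\le(1-c)G$ for all such $x$ and all $s$.

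For the remaining $x$ use
\[
A_1-1\le\min\Big\{\E\,\Delta(Y)_+,\ \sigma^{-d}\!\int e^{-(1-\beta')\Delta_+}dy\Big\}.
\]
By Lemma \ref{shell} and (\ref{acc}), this is arbitrarily small, and (\ref{good}) holds, in two situations. The first is that $V(x)$ is bounded and $|s|\ge K$ with $K$ large. The second is that $x\notin\mathcal O$ and $|s|\ge L$. These cover the remaining cases.
\end{proof}

For fixed $T$, the function $G$ has compact sublevel sets and $\sup_n\E\,G(Z_n)<\infty$. The kernel is Feller, so an invariant distribution exists by the Krylov--Bogolyubov argument.

\subsubsection{Excursions from the bottom of a mode}

Let $B_i=B\cap\{x\in D_i\}$, and define
\[
\tau=\min\{n\ge1:Z_n\in B\},\qquad\zeta=\min\{n:X_n\notin Q\}.
\]
We shall often prescribe the outcomes of successive steps. Suppose that $x\in D_i$, $V(x)\le K$, and $\sigma$ is bounded below by a constant. An acceptance landing in $D_i\cap\{\En\le1\}$ then has probability at least $c\sigma^{-d}$. A rejection has probability at least $\max(c,1-C\sigma^{-d})$. Multiplying the latter bounds shows that
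\begin{equation}\label{descent}
\begin{minipage}{0.85\textwidth}
if also $K\le s\le CL$, rejections alone lead to $B_i$ in $O(k)$ steps with probability at least $e^{-C/\gamma}$.
\end{minipage}
\end{equation}

\begin{lem}\label{return}
For every state $z=(x,s)$, $\E_z\tau\le C(V(x)+|s|/\gamma)+e^{CLk}$.
\end{lem}

\begin{proof}
Start in $\mathcal K$. Prescribe acceptances of length at most $T$ until $\sigma\ge T^{-1/2}$. Of two opposite such moves, one has $\Delta\le MT^2/2$, so each prescribed step has probability at least $T^C$. There are $O(k)$ of them, and their total length is $o(1)$. Next prescribe an acceptance in $\{V\le1\}$, which has probability at least $T^C$, and use (\ref{descent}). Thus from $\mathcal K$ the chain enters $B$ within $Ck$ steps with probability at least $e^{-CLk}$.

It follows that the expected number of visits to $\mathcal K$ before $\tau$ is at most $Cke^{CLk}$. By Jensen's inequality, the nonnegative function $\log G$ has drift at most $-c$ outside $\mathcal K$ and at most $C$ on $\mathcal K$. Optional stopping gives the claim.
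\end{proof}

Define
\[
s^*=\log\big(L^{-2}\sqrt{\gamma/T}\big),\qquad\text{so that }s^*\asymp L .
\]
The Normal tail bound gives
\begin{equation}\label{nojump}
\Pp(Y\notin D_i)\le e^{-cLN}\qquad\text{if }|x-m_i|=O(\sqrt N)\text{ and }s\le s^* .
\end{equation}

\begin{lem}\label{exc}
For $z\in B_l$:
\begin{itemize}
\item[(i)] $\E_z[G(Z_n);\,n<\tau\wedge\zeta]\le e^{C/\gamma}(1-c)^n$. In particular $\E_z(\tau\wedge\zeta)\le C/\gamma$.
\item[(ii)] $\Pp_z(\zeta<\tau)\le\E_z(\tau-\zeta)_+\le e^{-N/4}$.
\item[(iii)] The expected time spent outside $Q_l$ before $\tau\wedge\zeta$ is at most $e^{-cLk}$.
\end{itemize}
\end{lem}

\begin{proof}
Part (i) follows from Lemma \ref{lyap}, because $1\le G$ everywhere and $G\le e^{C/\gamma}$ on $B$.

From $x\in Q$, a proposal of energy $v>N$ is accepted with probability at most $e^{-\beta(v-V(x))}$. Therefore
\[
\E_{(x,s)}\big[1+V(X_1)+|s_1|/\gamma;\ X_1\notin Q\big]\le CNe^{-\beta N}G(x,s).
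\]
Sum over the excursion using (i), and apply Lemma \ref{return} at time $\zeta$. Since $Lk=o(N)$, this proves (ii).

By strong convexity, each line meets $Q\cap\{v\le V\le v+1\}$ in a set of length at most $C$. So this set has proposal probability at most $C/\sigma$. Since $\min(1,e^{-\Delta})e^{\beta\Delta}\le e^{-(1-\beta)|\Delta|}$, we get
\[
\E\big[e^{\beta\Delta(X_1)};\ \xi_1=1,\ X_1\in Q\big]\le C/\sigma .
\]
Consider $\exp\{\beta V(X_n)+s^*s_n/(4h)\}$, killed when $X_n\notin Q$ or $s_n\le s^*/2$. It is a supermartingale, because one step multiplies its mean by at most $Ce^{-s^*/4}+e^{-s^*h'/(4h)}<1$. Sum over the possible times of an upcrossing of $s^*/2$ and use (i). The probability that $s_n$ exceeds $s^*$ before $\tau\wedge\zeta$ is then at most
\[
e^{C/\gamma}\exp\{-s^*(s^*/2-h)/(4h)\}\le e^{-cLk}.
\]
By (\ref{nojump}), a bound of the same form holds for a change of core. Use this for times $n\le N$, and (i) for $n>N$, to obtain (iii).
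\end{proof}

\subsection{Transitions between modes}\label{trans}

We distinguish two cases and attach a number $\omega_i=O(k)$ to each mode.
\begin{itemize}
\item \emph{Case A}: $\gamma\ge L^{-3}$. Put $\omega_i=\frac{L}{4h}\log\det H_i$.
\item \emph{Case B}: $\gamma<L^{-3}$ and $\psi_T$ is the mixture in Theorem \ref{mainthm}(b). Put $\omega_i=-\kappa\log r_i$, where $\kappa\asymp k$ is defined by
\begin{equation}\label{kappa}
e^{-h\kappa}=(T/\gamma)^{d/2}\min(\gamma/T,\,1/\gamma)^{(d/2-1)_+}.
\end{equation}
\end{itemize}
If $p$ is rational, $s_n$ stays in one coset of the lattice $h\mathbb Z+h'\mathbb Z$. In that case we fix a coset and consider only states in it. All estimates are uniform in the coset.

An \emph{$R$-jump} is a step from a core $Q_i$ to a core $Q_j$ with $|m_i-m_j|\ge R$. The next lemma says that its cost splits into a factor depending on $R$ and a factor depending on the starting mode.

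\begin{lem}\label{compare}
Let $\eta>0$, and take $\beta$ close enough to $1$. In either case, for small $T$ and each $R\in\{|m_i-m_j|:i\ne j\}$, there is $\Gamma_R>0$ with the following properties. For every $l$ and $z\in B_l$,
\begin{equation}\label{upper}
\Pp_z(\zeta<\tau,\text{ or an $R$-jump occurs by time }\tau)\le\Gamma_R\,e^{-\omega_l+\eta k}.
\end{equation}
If $|m_i-m_j|=R$ and $z\in B_i$, then
\begin{equation}\label{lower}
\Pp_z(Z_n\in B_j\text{ for some }n\le2N)\ge\Gamma_R\,e^{-\omega_i-\eta k}.
\end{equation}
\end{lem}

\subsubsection{Proof of Lemma \ref{compare} in Case A}

Here $N=O(L^6)$ and $s^*=L/2-O(\log L)$. Put
\[
\bar s=L^{1/4},\qquad n_0=\Big\lfloor\frac{s^*-\bar s}{h}\Big\rfloor=\frac{L}{2h}+o(k),\qquad v_i=(\det H_i)^{-1/2},\qquad \Omega=e^{-dL^2/(8h)} .
\]
Above the level $\bar s$, the proposal density from a point of a core is constant on that core up to a factor $1+o(1)$. Only the volumes of energy shells then matter.

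\smallskip\noindent\underline{Step 1: Energy integrals.}
In polar coordinates for $H_i^{1/2}(x-m_i)$, condition (H2) gives $\En=(1+o(1))r^2/2$ and $\partial_r\En=(1+o(1))r$, uniformly on $\{\En\le2N\}$. So the image under $\En$ of Lebesgue measure on $D_i$ has density
\begin{equation}\label{density}
(1+o(1))\,v_i\,c_d\,u^{d/2-1}\qquad(0<u\le2N),
\end{equation}
where $c_d$ depends only on $d$. Define
\[
I_n(u_0)=\int_{[0,N]^n}\prod_{r=1}^n e^{-(u_r-u_{r-1})_+}\,c_du_r^{d/2-1}\,du_r,\qquad I_n^*=\sup_{0\le u\le N}e^{-u}I_n(u).
\]
The function $I_n$ is nondecreasing and at most $L^{Cn}$. The substitution $u_r'=\beta u_r$ gives
\begin{equation}\label{scaling}
I_n(u)\le\beta^{-dn/2}I_n(\beta u)\le\beta^{-dn/2}e^{\beta u}I_n^*\qquad(0\le u\le N).
\end{equation}

\smallskip\noindent\underline{Step 2: Upper bound.}
By Lemma \ref{exc} and (\ref{nojump}), outside an event of probability $2e^{-N/4}$ the excursion stays in $Q$ and changes core only when $s>s^*$. Decompose it at the last upcrossing of $\bar s$ before its first $R$-jump. The state just after this upcrossing is $(x,s)$ with $\bar s<s\le\bar s+h$.

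Record the subsequent acceptances and rejections, up to and including the jump, as a word $w$. Suppose that it contains $n+1$ acceptances. The word and $s$ determine the log-scales $t_1,\dots,t_{n+1}$ at which they are proposed. The log-scale stays above $\bar s$ throughout, and $t_{n+1}>s^*$. Call a word that ends in an acceptance and has these two properties \emph{admissible}, and put
\[
W(w,s)=\exp\Big(-\frac{R^2}{2}e^{-2t_{n+1}}\Big)\prod_{r=1}^{n+1}(2\pi)^{-d/2}e^{-dt_r}.
\]
We have $n\ge n_0$. The first $n_0$ acceptances are proposed at log-scales at most $s^*$, so they stay in the core $Q_i$ containing $x$. Bound the probabilities of the rejections by one and use (\ref{density}). The probability of following $w$ in the required way is at most
\begin{equation}\label{word}
L^C\,(1+o(1))^n\,C^{\,n-n_0}\,v_i^{n_0}\,W(w,s)\,I_n(\En(x)).
\end{equation}
The factor $C^{n-n_0}$ allows the later acceptances to land in any core, since the values $V(m_j)$ differ by at most $M$. The factor $L^C$ bounds the landing volume of the jump. The diameters of the cores change the exponent in $W$ by $O(R\sqrt Ne^{-2s^*})=o(1)$.

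For each $r\le n_0$, some acceptance before the jump is proposed at a log-scale in $(\bar s+(r-1)h,\bar s+rh]$. Hence
\[
\sum_rt_r\ge\frac{L^2}{8h}-Ck\log L+(n-n_0)\bar s .
\]
An admissible word has at most $(n+1)h/h'$ rejections, so there are at most $C^{n+1}$ words for each $n$. Their total contribution is at most
\[
\Omega\exp\{Ck\log L-(n-n_0)\bar s/2\}.
\]
Now sum over the time of the upcrossing, using Lemma \ref{exc}. Words with $n>n_0+kL^{-1/5}$ contribute at most $\Omega e^{-k\log L}$, by part (i). Upcrossings with $x\notin Q_l$ contribute at most the same amount, by part (iii).

Let $\mathcal W(s)$ be the set of admissible words with $n\le n_0+kL^{-1/5}$, and define
\[
S=\sup_{\bar s<s\le\bar s+h}\ \sum_{w\in\mathcal W(s)}W(w,s)\,I^*_{n(w)},\qquad \Gamma_R=S+\Omega e^{-(k/2)\log L}.
\]
For these words $n=L/(2h)+o(k)$. By (\ref{scaling}), (\ref{word}) and Lemma \ref{exc}(i), the remaining contribution is at most
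\[
e^{o(k)}\beta^{-dL/(2h)}v_l^{L/(2h)}S .
\]
Since $v_l^{L/(2h)}=e^{-\omega_l}$ and $e^{-N/4}\le\Omega e^{-k\log L}$, this proves (\ref{upper}) for $\beta$ close to $1$.

\smallskip\noindent\underline{Step 3: Lower bound.}
Let $z\in B_i$ have log-scale $s_z$. Fix $\eta'>0$, $s\in(\bar s,\bar s+h]$ and $u\in[0,N]$. There are integers $A_+\ge1$ and $A_-\ge0$, with $A_+=O(\bar s/\gamma)$ and $A_-$ bounded, such that
\[
s\le s_z+A_+h-A_-h'\le s+\eta' .
\]
For irrational $p$, this holds because the multiples of $h'/h$ are dense modulo one. For rational $p$, the value $s$ can be hit exactly, because it lies in the same coset as $s_z$.

Prescribe $A_+-1$ acceptances in $D_i\cap\{\En\le1\}$, then $A_-$ rejections, and then an acceptance in $D_i\cap\{u\le\En\le u+1\}$. This has probability at least $\exp(-u-C\bar s^2/\gamma)=e^{-u-o(k)}$.

Next follow a word $w\in\mathcal W(s)$. Its first $n$ acceptances are to land in $D_i\cap\{\En\le N\}$ and its last in $D_j\cap\{\En\le1\}$. Each of its $O(k)$ rejections has probability $1-o(1)$, by (\ref{acc}) and Lemma \ref{shell}. Raising the log-scale by at most $\eta'$ multiplies a proposal density by at least $e^{-d\eta'}$. Finish with (\ref{descent}). By (\ref{density}) and the monotonicity of $I_n$, the whole path has probability at least
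\[
e^{-d\eta'L/h-o(k)}\,e^{-\omega_i}\,W(w,s)\,e^{-u}I_n(u),
\]
and it reaches $B_j$ in $O(k)$ steps.

Different words give disjoint events. Sum over the words with a given $n$, and then optimize over $u$, $n$ and $s$. There are only $O(k)$ values of $n$, so the probability in (\ref{lower}) is at least $e^{-d\eta'L/h-o(k)}e^{-\omega_i}S$.

It is also at least $\Omega e^{-Ck}$. To see this, prescribe acceptances in $D_i\cap\{\En\le1\}$ until $\sigma\ge R$, then one in $D_j\cap\{\En\le1\}$, and use (\ref{descent}). For small $\eta'$, the two bounds together give (\ref{lower}). \qed

\subsubsection{Proof of Lemma \ref{compare} in Case B}

Now $L^3<1/\gamma$, so the factors $T^{-C}$ and $e^{CL^3}$ are also $e^{o(k)}$. We use the fact that the components are rescaled copies of one another.

\smallskip\noindent\underline{Step 1: The common part of the climb.}
The \emph{reference chain} is the same algorithm with target $N(0,\Sigma)$, whose potential is $V^\circ(y)=\frac12\langle y,\Sigma^{-1}y\rangle$. Centre $D_i$ at the mean of its component, and divide positions and scale by $r_i$. In these coordinates $V=V^\circ+\text{const}+O(e^{-c/T})$ on $D_i$. By (\ref{nojump}), while $s\le s^*$ and $V^\circ\le2N$, our chain can be coupled to the reference chain with error probability at most $e^{-cLN}$ per step.

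Put
\[
\ell=s^*-\max_j\log r_j,\qquad \ell_i=\ell+\log r_i\le s^* .
\]
Consider the event that the log-scale of the reference chain exceeds $\ell$ within $N$ steps, with $V^\circ\le2N$ up to and including that time. Let $F$ be the supremum of its probability over starting states $(y,s^\circ)$ with $V^\circ(y)\le K+1$ and $|s^\circ|\le K+\max_j|\log r_j|$. Prescribing acceptances shows that $F\ge e^{-CLk}$, so errors $e^{-cN}$ are negligible beside $F$. The coupling gives
\begin{equation}\label{Fup}
\Pp_z(s_n>\ell_l\text{ for some }n<\tau\wedge\zeta\wedge N)\le2F\qquad(z\in B_l).
\end{equation}

Conversely, we claim that from any $z\in B_i$, with probability at least $Fe^{-o(k)}$, the chain reaches within $N+O(1/\gamma)$ steps a state with
\begin{equation}\label{Flow}
x\in D_i,\qquad\En(x)\le3N,\qquad \ell_i<s\le\ell_i+h .
\end{equation}
Take a starting state $(y,s^\circ)$ achieving at least $F/2$. Prescribe $O(1/\gamma)$ rejections and then $O(1/\gamma)$ acceptances, so that in the new coordinates the log-scale lies in $[s^\circ,s^\circ+h]$ and the position is within $e^{-C_1L^3}$ of $y$. This has probability $e^{-o(k)}$. It remains to see that these two changes of starting state cost the reference chain at most $e^{o(k)}$.

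The change of scale multiplies each of $N$ proposal densities by at least $e^{-dh}$, and $hN=O(L^3)$. The change of position affects only the steps up to the first acceptance. During them $|\log\sigma|\le CL^3$. The rejection probability for $V^\circ$ is at least $c\min(\sigma^2,1)$ and is $C\sigma$-Lipschitz in the position. Hence its logarithm is $e^{CL^3}$-Lipschitz in the position. The same is true of the logarithm of the density of an accepted move into $\{V^\circ\le2N\}$. For large $C_1$, the change of position therefore costs a bounded factor. This proves the claim.

\smallskip\noindent\underline{Step 2: Upper bound.}
Let $x\in Q$ and $s\ge\min_i\ell_i$, so that $\sigma^2\ge cL^{-4}\gamma/T$. A volume bound gives
\[
\Pp(Y\in Q,\ v\le V(Y)\le v+1)\le C\sigma^{-d}N^{(d/2-1)_+}.
\]
For $d\ge3$ this probability is also at most $C\sigma^{-2}$. Indeed, condition on all but two coordinates, and note that a positive definite quadratic on the plane takes values in an interval of bounded length on a set of bounded area. By (\ref{kappa}), the probability is at most $L^Ce^{-h\kappa}$ in every dimension. Summing over unit intervals gives
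\[
\E\big[e^{L^{-3}\Delta(X_1)};\ \xi_1=1,\ X_1\in Q\big]\le L^Ce^{-h\kappa}.
\]
Put $b=\kappa-C_2(\log L)/h$ with $C_2$ large. Then $\exp\{L^{-3}V(X_n)+bs_n\}$, killed when $X_n\notin Q$ or $s_n\le\ell_l$, is a supermartingale: one step multiplies its mean by at most $L^{C-C_2}+e^{-bh'}<1$. Just after an upcrossing of $\ell_l$ its value is at most $e^{b\ell_l+o(k)}$.

An $R$-jump at scale $\sigma\ge1$ has probability at most $T^{-C}\exp\{-(1-o(1))R^2/(2\sigma^2)\}$. By Lemma \ref{exc} and (\ref{nojump}), up to an error $e^{-cN}$ we may assume that $\tau\le N$, that $\tau<\zeta$, and that the jump is made with $s>s^*$. Sum over the time of the last preceding upcrossing of $\ell_l$ and the time of the jump. By (\ref{Fup}), the probability in (\ref{upper}) is at most
\[
e^{-cN}+e^{o(k)}F\sup_{\sigma>0}\Big(\frac{e^{\ell_l}}{\sigma}\Big)^{b}e^{-(1-o(1))R^2/(2\sigma^2)}
=e^{-cN}+e^{o(k)}F\Big(\frac{b\,e^{2\ell_l-1}}{R^2}\Big)^{b/2}.
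\]
The last bracket is of order $L^{-3}$. So replacing $b$ by $\kappa$ changes the logarithm by $O((\log L)^2/\gamma)=o(k)$, and the term $e^{-cN}$ can be absorbed. This proves (\ref{upper}) with
\[
\Gamma_R=F\Big(\frac{\kappa\,e^{2\ell-1}}{R^2}\Big)^{\kappa/2}.
\]

\smallskip\noindent\underline{Step 3: Lower bound.}
Start from a state satisfying (\ref{Flow}). Put $u=1$ if $d\le2$, and $u=1+L^{-4}\min(\gamma/T,1/\gamma)$ if $d\ge3$. Prescribe acceptances in $D_i\cap\{u\le\En\le u+1\}$ until $\sigma^2\ge R^2/\kappa$.

The first has probability at least $T^Ce^{-u-CN/\sigma^2}=e^{-o(k)}$. Since $u\le C\sigma^2$, each later one has probability at least $c\sigma^{-d}u^{d/2-1}\ge L^{-C}e^{-h\kappa}$. Their number is
\[
\frac1{2h}\log\frac{R^2}{\kappa e^{2\ell_i}}+O(1)=O\Big(\frac{\log L}{\gamma}\Big).
\]
So the run has probability at least $e^{-o(k)}(\kappa e^{2\ell_i}/R^2)^{\kappa/2}$. An acceptance in $D_j\cap\{\En\le1\}$ now has probability at least $e^{-\kappa/2-o(k)}$. Finish with (\ref{descent}). The total time is at most $2N$, and multiplying these bounds with the one from Step 1 gives (\ref{lower}). \qed

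\subsection{Identifying the weights}\label{identify}

\begin{proof}[Proof of Theorem \ref{mainthm}]
Existence was shown after Lemma \ref{lyap}. Let $\mu$ be invariant. If $p$ is rational, $\mu$ is a mixture of invariant distributions carried by single cosets. Our bounds are uniform, so we may assume that $\mu$ is one of these.

As is usual in metastability \cite{FW}, we observe the chain at its visits to the bottoms of the wells. By Lemma \ref{return}, $B$ is reached almost surely from every state. Hence the restriction of $\mu$ to $B$ is invariant for the chain observed on $B$, and Kac's formula holds:
\[
\mu(A)=\int_B\mu(dz)\ \E_z\sum_{n=0}^{\tau-1}\mathbf 1_A(Z_n).
\]
Put $b_i=\mu(B_i)$. Lemma \ref{exc} gives
\begin{equation}\label{kac}
\mu(X\notin Q)\le e^{-N/4},\qquad\max_ib_i\ge c\gamma,\qquad b_i\le\mu_i\le\frac C\gamma\,b_i+e^{-cLk}.
\end{equation}
The first inequality proves the bound on $\sum_i\mu_i$.

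Now suppose that we are in Case A or Case B. Fix $\eta>0$ and take $\beta$ from Lemma \ref{compare}. For a nonempty proper subset $\mathcal I$ of the modes, define
\[
\Phi(\mathcal I)=\sum_{l\in\mathcal I}\int_{B_l}\mu(dz)\,\Pp_z\Big(Z_\tau\in\bigcup_{j\notin\mathcal I}B_j\Big).
\]
Invariance on $B$ gives $\Phi(\mathcal I)=\Phi(\mathcal I^c)$. Choose $i\in\mathcal I$ and $j\notin\mathcal I$ to minimize $R=|m_i-m_j|$, and write $\nu_l=b_le^{-\omega_l}$.

A path from $B_i$ to $B_j$ contains an excursion from $\mathcal I$ to $\mathcal I^c$. By stationarity and (\ref{lower}),
\[
2N\,\Phi(\mathcal I)\ge\nu_i\,\Gamma_R\,e^{-\eta k}.
\]
An excursion from $\mathcal I^c$ to $\mathcal I$ either leaves $Q$ or contains an $R$-jump. By (\ref{upper}),
\[
\Phi(\mathcal I^c)\le\Gamma_R\,e^{\eta k}\sum_{l\notin\mathcal I}\nu_l .
\]
The unknown factor $\Gamma_R$ cancels, leaving
\[
\min_{l\in\mathcal I}\nu_l\le2NJe^{2\eta k}\max_{l\notin\mathcal I}\nu_l .
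\]
Apply this with $\mathcal I$ indexing the $r$ largest of the $\nu_l$, for $r=1,\dots,J-1$. It follows that $|\log(\nu_i/\nu_j)|\le3J\eta k$ for all $i,j$. Since $\omega_i=O(k)$, (\ref{kac}) now yields
\[
\big|\log\mu_i-(\omega_i-\max_j\omega_j)\big|\le4J\eta k
\]
for small $T$. As $\eta$ was arbitrary, the error is $o(k)$.

In Case A this is part (a). In Case B, (\ref{kappa}) gives $h\kappa=(\varphi_d(a)+o(1))L$, which proves (b) when $\gamma<L^{-3}$. If $\gamma\ge L^{-3}$ along a sequence $T\to0$, then $a=0$. Along that sequence (b) follows from (a), because $\det H_i\propto r_i^{-2d}$ and $\varphi_d(0)=d/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Fix $T$. Lemma \ref{lyap} gives $PG^{1/2}\le(1-c)G^{1/2}+C_T$ and $\sup_n\E\,G(Z_n)<\infty$. The strong law for martingales whose increments are bounded in $L^2$ then shows that $n^{-1}\sum_{t<n}G^{1/2}(Z_t)$ is almost surely bounded. So the empirical measures are almost surely tight.

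Apply the same strong law to $f(Z_{t+1})-Pf(Z_t)$, for $f$ in a countable determining family of bounded continuous functions. By the Feller property, every limit point of the empirical measures is invariant. By (\ref{kac}), such a limit gives the boundary of $D_i$ mass at most $e^{-N/4}$. The corollary now follows from Theorem \ref{mainthm} and the portmanteau theorem.
\end{proof}

\section{Conclusion}\label{conclusion}

For low-temperature targets satisfying (H1) and (H2), the acceptance-tuned sampler with a fixed gain ranks the lowest wells by their Hessian determinants alone. Their true weights, the distances between them and the barriers all drop out of the leading exponent. This applies to each fixed member of the approximating sequence of Basak and Biswas. For Normal mixtures with proportional covariances, lowering the gain to $T^a$ with $0<a<1$ strengthens the selection. The change at $a=1/2$ for $d\ge3$ comes from the energy shell used during the run of acceptances. Its height is limited by its cost when $a<1/2$, and by the proposal scale when $a>1/2$.

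These are statements about the long run. By Lemma \ref{exc}, an excursion changes mode with probability at most $e^{-cL^2/\gamma}$, so the limiting weights appear only in very long runs. We have not determined how the mass is shared among modes of equal determinant. Nor have we treated gains of order $T$ or smaller, non-proportional covariances when $\gamma<L^{-3}$, or the joint limit $p\to1$ that produces the diffusion of \cite{BB1}.

\end{document}
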